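\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathsf u}
\newcommand{\sy}{\mathsf y}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Optimal Strikes for a Martingale Transport Problem\\ with Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolesnikov, Novikova and Sokolov replaced the second marginal in the martingale Benamou--Brenier problem by $N$ call prices. We determine the resulting error in the optimal value when the strikes are placed as well as possible. It equals $(C+o(1))N^{-2}$ for irreducible marginals under a moment condition, and $(C'+o(1))N^{-1}$ for arbitrary compactly supported marginals. Both constants are explicit, and no smoothness is assumed. In the irreducible case we also find the limiting distribution of the optimal strikes and show that the atoms of the calibrated terminal law persist: their total mass tends to $\E(1-\sigma)_+$, where $\sigma$ is the terminal volatility of the Bass martingale.
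\end{abstract}

\section{Introduction}

The Benamou--Brenier formula~\cite{BB} presents quadratic optimal transport as a problem of least kinetic energy. Martingale optimal transport, which grew out of model-independent pricing~\cite{BHP,BJ}, has its own version of this problem (MBB), due to~\cite{BBHK,HT}. Given $\mu\preceq_{\mathrm{cx}}\nu$ in $\mathcal P_2(\R)$, one minimizes $\E\int_0^1(1-\sigma_t)^2dt$ over martingales $dM_t=\sigma_t\,dB_t$ with $M_0\sim\mu$ and $M_1\sim\nu$. For an irreducible pair the solution is a Bass martingale~\cite{Bass,BBHK,BVBST}: $M_t=\E[T(B_1)\mid B_t]$, where $T$ is nondecreasing and the Brownian motion has a suitable initial law.

We work with the static form of the problem. Let $\gamma=\mathcal N(0,1)$, and let $\mathcal M_2(\mu)$ be the set of square-integrable martingale couplings $\pi=\mu(dx)\pi^x(dy)$. Put
\[
J(\pi):=\frac12-\frac12\int W_2^2(\pi^x,\gamma)\,\mu(dx).
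\]
The MBB problem amounts to maximizing $J$ over the couplings with second marginal $\nu$. We denote this maximum by $V_\infty$.

A market reveals the call prices $C_\nu(k):=\int(y-k)_+\,\nu(dy)$ only for $k$ in a finite set $K$. This led Kolesnikov, Novikova and Sokolov~\cite{KNS} to the problem
\begin{equation}\label{eq:VK}
V_K:=\max\Big\{J(\pi):\ \pi\in\mathcal M_2(\mu),\ \int(y-k)_+\,d\pi=C_\nu(k)\ \text{ for }k\in K\Big\}.
\end{equation}
They found its finite-dimensional dual and showed that the optimizer again comes from a Bass martingale. Its terminal law is unusual: it may have atoms at the strikes and gaps around them.

In~\cite{KNS} the strikes are fixed. Here we ask how well $N$ strikes can stand in for the whole marginal, where they should be placed, and whether the atoms and gaps fade as $N$ grows. Set
\[
\Delta_K:=V_K-V_\infty\geq0,\qquad \Delta_N:=\inf_{|K|\leq N}\Delta_K .
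\]
Thus $2\Delta_K$ is the part of the MBB cost that the strikes $K$ fail to detect.

The closest earlier work is that of Alfonsi, Coyaud, Ehrlacher and Lombardi~\cite{ACEL}, who relax marginal constraints to $N$ moments. For classical transport between regular measures on an interval, with piecewise affine test functions, they bound the error by $O(N^{-2})$; for martingale transport they prove convergence. De Pascale, Nenna and Pinheiro~\cite{DNP} establish $\Gamma$-convergence of such relaxations in a general setting, together with $W_\infty$ bounds for the relaxed marginals. B\"auerle and Schmithals~\cite{BS} obtain rates for upper price bounds along dyadic strike grids. Calibration to finitely many prices by transport methods is also studied in~\cite{GLW,HuT}. We know of no earlier rate for~\eqref{eq:VK}, nor of exact constants or optimal strikes for these relaxations.

Our main result concerns irreducible pairs. Let $b$ be the density of $B_1$, and let $\sigma:=T'$ be the almost everywhere derivative of $T$. If $B_1$ and $M_1$ have a finite moment of order greater than two, then
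\begin{equation}\label{eq:intro-second}
\lim_{N\to\infty}N^2\Delta_N=\frac1{24}\left(\int_\R\Big[b\,(1-\sigma)^2\min(1,\sigma)\Big]^{1/3}du\right)^3 .
\end{equation}
The measure $\nu$ may have atoms, gaps and a singular part. Without irreducibility the order can change. For every pair with compact supports we prove
\begin{equation}\label{eq:intro-first}
\lim_{N\to\infty}N\Delta_N=\frac1{2\sqrt\pi}\left(\int_{\{C_\mu=C_\nu\}}\sqrt{\rho(x)}\,dx\right)^2,
\end{equation}
where $\rho$ is the density of the absolutely continuous part of $\mu$.

These formulas have the shape of Zador's theorem in quantization~\cite{Zador,BW,GL}. From that theory we borrow the use of point densities and of H\"older's inequality, which goes back to~\cite{Bennett,PD}. The difference is that $\Delta_K$ is not a sum of errors over the cells between strikes. Both the martingale condition and the price constraints couple the cells, and the dual potentials need not be convex. We show that the problem decouples to leading order.

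We also describe the calibrated coupling in the setting of~\eqref{eq:intro-second}. Along any asymptotically optimal sequence of strikes, the mass that it places on the strikes tends to $\E(1-\sigma(B_1))_+$. Atoms form where $\sigma<1$ and gaps form where $\sigma>1$, and these two regimes account for the factor $\min(1,\sigma)$. If $\sigma$ is bounded away from zero, the same picture holds for equally spaced strikes, for which we compute the exact error as well.

Section~\ref{sec:prelim} expresses $\Delta_K$ through the defect in Fenchel's inequality and introduces a family of dual potentials. Section~\ref{sec:second} proves~\eqref{eq:intro-second}. Section~\ref{sec:structure} treats the optimal strikes and the calibrated coupling, and Section~\ref{sec:first} proves~\eqref{eq:intro-first}.

\section{Problem statement and preliminaries}\label{sec:prelim}

Fix $\mu\preceq_{\mathrm{cx}}\nu$ in $\mathcal P_2(\R)$ and independent random variables $X\sim\mu$, $Z\sim\gamma$. We write $\varphi$ and $\Phi$ for the density and distribution function of $\gamma$. A \emph{model} is a square-integrable function $Y'$ of $(X,Z)$ with $\E[Y'\mid X]=X$. Its value is
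\[
\mathcal J(Y'):=\E\big[Y'Z-\tfrac12Y'^2\big]=\tfrac12-\tfrac12\E(Y'-Z)^2 .
\]
If $\pi$ is the law of $(X,Y')$, then $\mathcal J(Y')\leq J(\pi)$, with equality when $Y'$ is nondecreasing in $Z$. Conditional quantiles represent every $\pi\in\mathcal M_2(\mu)$ by such a monotone model. Hence $V_K$ is the maximum of $\mathcal J$ over the models that are \emph{calibrated at} $K$, meaning that $\E(Y'-k)_+=C_\nu(k)$ for $k\in K$. We denote by $Y^K$ and $Y$ monotone optimal models for $V_K$ and $V_\infty$. They exist by~\cite[Lemma 3.2]{KNS} and~\cite[Theorem 2.2]{BBHK}.

Let $\cZ:=\{C_\mu=C_\nu\}$. If a model $Y'$ is calibrated at a point $k\in\cZ$, equality in the conditional Jensen inequality gives
\begin{equation}\label{eq:barrier}
Y'\geq k\ \text{ on }\{X\geq k\},\qquad Y'\leq k\ \text{ on }\{X\leq k\}.
\end{equation}
We call $(\mu,\nu)$ \emph{irreducible} if $\R\setminus\cZ$ is an interval of full $\mu$-measure. In general, \eqref{eq:barrier} yields the decomposition of~\cite{BJ}: we have $Y=X$ on $\{X\in\cZ\}$, and for every component $O$ of $\R\setminus\cZ$ the laws of $X$ and $Y$ given $X\in O$ form an irreducible pair. The support of the second law has closed convex hull $\overline O$.

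For an irreducible pair, the Bass representation (\cite[Section 3.1]{BBHK}, \cite[Theorems 1.3 and 1.4]{BVBST}) provides a nondecreasing $T:\R\to\R$ and a Borel function $a$ such that
\begin{equation}\label{eq:bass}
Y=T(U),\qquad U:=a(X)+Z .
\end{equation}
The density $b(u)=\int\varphi(u-a(x))\,\mu(dx)$ of $U$ is positive, Lipschitz and bounded by $1$. For smooth $T$, the variable $\sigma(U)=T'(U)$ is the volatility of the Bass martingale at maturity.

We now turn to the dual problem. Let $\mathcal F_K$ consist of the functions $\psi(y)=\frac12y^2+\Lambda(y)$, where $\Lambda$ is continuous and piecewise affine with breakpoints in $K$. Both $\psi$ and its Legendre transform $\psi^*$ have quadratic growth. Put
\[
F_\psi(y,u):=\psi(y)+\psi^*(u)-uy\geq0 .
\]
The next lemma restates the duality theorem of~\cite{KNS} and extends it to boundary price vectors, which cannot be excluded when the strikes vary. As in the Bass functional of~\cite{BST}, the starting point of the Brownian motion is treated as a free variable.

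\begin{lemma}\label{lem:gap}
For $\psi\in\mathcal F_K$, $a'\in L^2(\mu)$ and $U':=a'(X)+Z$,
\begin{equation}\label{eq:gap}
\E F_\psi(Y,U')=\Delta_K+\E F_\psi(Y^K,U').
\end{equation}
The infimum of the left-hand side over $(\psi,a')$ equals $\Delta_K$.
\end{lemma}

\begin{proof}
A calibrated model $Y'$ satisfies $\E\Lambda(Y')=\int\Lambda\,d\nu$ and $\E[Y'a'(X)]=\E[Xa'(X)]$. Therefore
\[
\E F_\psi(Y',U')+\mathcal J(Y')=\int\Lambda\,d\nu+\E\psi^*(U')-\E[Xa'(X)]=:D(\psi,a').
\]
Taking $Y'=Y$ and $Y'=Y^K$ gives~\eqref{eq:gap}, and also $D\geq V_K$. It remains to show that $\inf D\leq V_K$.

Write $K=\{K_1,\dots,K_N\}$. Let $V(c)$ be the value of~\eqref{eq:VK} with a general price vector $c\in\R^N$, and $V(c)=-\infty$ if $c$ is not attainable. For $\lambda\in\R^N$ put $\psi_\lambda(y)=\frac12y^2+\sum_i\lambda_i(y-K_i)_+$ and $\Psi_\lambda=\psi_\lambda^**\gamma$. By~\cite[Lemmas 3.3 and 3.5]{KNS}, $V$ is concave and
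\[
\sup_c\{V(c)-\lambda\cdot c\}=-\int\Psi_\lambda^*\,d\mu=\int\big(\Psi_\lambda(a_\lambda(x))-xa_\lambda(x)\big)\,\mu(dx),
\]
where $a_\lambda$ is Borel and $a_\lambda(x)-x$ is bounded.

The function $V\leq\frac12$ is also upper semicontinuous. Indeed, if $c_n\to c$ and $V(c_n)$ is bounded below, the optimal models $Y_n$ are bounded in $L^2$. Along a subsequence $(X,Z,Y_n)$ converges in law. Uniform integrability preserves the martingale condition and the prices, and $\E(Y_n-Z)^2$ is lower semicontinuous. The Fenchel--Moreau theorem, applied at $c=(C_\nu(K_i))_i$, now gives $V_K=\inf_\lambda D(\psi_\lambda,a_\lambda)$.
\end{proof}

For interior price vectors, the following bound comes from the piecewise-shift structure in~\cite[Corollary 3.7]{KNS}. We give a direct proof that covers all cases.

\begin{lemma}\label{lem:density}
For every Borel set $B$, of Lebesgue measure $|B|$, we have $\Prob(Y^K\in B\setminus K)\leq|B|$.
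\end{lemma}

\begin{proof}
Let $I$ be a component of $\R\setminus K$, and let $\Pi$ be the projection onto $\overline I$. By the intermediate value theorem there is a measurable $\theta=\theta(X)$ such that $S:=\Pi(Z+\theta)$ and $Y^K$ have the same mean given $X$ and $\{Y^K\in I\}$. On this event,
\[
(Y^K-Z-\theta)^2\geq(S-Z-\theta)^2+(Y^K-S)^2 ,
\]
and $\theta$ cancels when we take the conditional expectation. Replacing $Y^K$ by $S$ on $\{Y^K\in I\}$ thus gives a calibrated model whose value is larger by at least $\frac12\E[(Y^K-S)^2;\,Y^K\in I]$. By optimality, $Y^K=Z+\theta(X)$ on $\{Y^K\in I\}$. Since $\varphi\leq1$, the claim follows.
\end{proof}

All our upper bounds use one family of potentials. A \emph{chain} is a sequence $(u_j,y_j)_{j=0}^N$ that is nondecreasing in both coordinates. Its $j$th \emph{box} is $[u_{j-1},u_j]\times[y_{j-1},y_j]$. Let $(\bar u_j,K_j)$ be the centre of this box, and let $2\alpha_j=u_j-u_{j-1}$, $2\beta_j=y_j-y_{j-1}$. The \emph{strikes of the chain} are $K_1,\dots,K_N$, and its \emph{potential} is
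\[
\psi(y):=\frac12y^2+(u_0-y_0)y+\sum_{j=1}^N2(\alpha_j-\beta_j)(y-K_j)_+ .
\]
Although $\psi$ need not be convex, its Legendre transform can be computed box by box.

\begin{lemma}\label{lem:chain}
The potential of a chain has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $u\in[u_{j-1},u_j]$, the supremum defining $\psi^*(u)$ is attained in $[y_{j-1},y_j]$. For $|u|\leq\alpha_j$ and $|y|\leq\beta_j$,
\begin{equation}\label{eq:box}
F_\psi(K_j+y,\bar u_j+u)=\tfrac12y^2+(\alpha_j-\beta_j)|y|+\tfrac12(|u|-\alpha_j+\beta_j)_+^2-uy\leq\beta_j(\beta_j+2\alpha_j).
\end{equation}
\item For $u\geq u_N$, the supremum is attained at $y_N+u-u_N$, and $F_\psi(y,u)=\frac12(y-y_N-u+u_N)^2$ for $y\geq y_N$. The symmetric statement holds to the left of $(u_0,y_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|y|\leq\beta_j$ we have $\psi(K_j+y)=\psi(K_j)+\bar u_jy+\frac12y^2+(\alpha_j-\beta_j)|y|$. If $|u|\leq\alpha_j$, then
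\[
\max_{|y|\leq\beta_j}\Big\{uy-\tfrac12y^2-(\alpha_j-\beta_j)|y|\Big\}=\tfrac12(|u|-\alpha_j+\beta_j)_+^2 ,
\]
and for $u=\pm\alpha_j$ the maximum is attained at $y=\pm\beta_j$. Hence
\begin{equation}\label{eq:support}
\psi(y)\geq\psi(y_i)+u_i(y-y_i)
\end{equation}
for $y\in[y_{j-1},y_j]$ and $i\in\{j-1,j\}$. On $[y_N,\infty)$ we have $\psi(y)=\psi(y_N)+u_N(y-y_N)+\frac12(y-y_N)^2$, and similarly on $(-\infty,y_0]$. Since the $u_i$ are nondecreasing, adding the inequalities over consecutive boxes extends~\eqref{eq:support} to all $y$ and $i$.

Consequently, the supremum defining $\psi^*(u)$ may be restricted to $y\leq y_i$ when $u\leq u_i$, and to $y\geq y_i$ when $u\geq u_i$. Both formulas follow. The four terms in~\eqref{eq:box} are at most $\beta_j^2/2$, $\alpha_j\beta_j$, $\beta_j^2/2$ and $\alpha_j\beta_j$.
\end{proof}

\section{Second-order theorem}\label{sec:second}

In this section and the next, $(\mu,\nu)$ is irreducible. With the notation~\eqref{eq:bass}, put
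\[
\kappa(s):=(1-s)^2\min(1,s),\qquad f(u):=\big[b(u)\,\kappa(\sigma(u))\big]^{1/3}.
\]

\begin{theorem}\label{thm:second}
For every irreducible pair, $\liminf_NN^2\Delta_N\geq\frac1{24}\|f\|_1^3\in[0,\infty]$. Suppose moreover that
\begin{equation}\label{eq:moment}
\E|U|^{2+2\delta}+\E|Y|^{2+2\delta}<\infty\quad\text{for some }\delta>0 .
\end{equation}
Then $f\in L^1(\R)$ and
\[
\lim_{N\to\infty}N^2\Delta_N=\frac1{24}\|f\|_1^3 .
\]
\end{theorem}

\begin{remark}
The function $a$ is the inverse of the continuous increasing bijection $T*\gamma:\R\to\R\setminus\cZ$. So~\eqref{eq:moment} holds whenever $\nu$ has a moment of order greater than two and $\mu$ is carried by a compact subset of $\R\setminus\cZ$. If $\mu$ is a Dirac mass, one may take $b=\varphi$ and $T=q_\nu\circ\Phi$, where $q_\nu$ is the quantile function of $\nu$.
\end{remark}

We prepare the proof with three lemmas. The first two improve $T$ between strikes. For a bounded interval $I=(p,q)$, let $S_I(u)$ be the projection of $u+\theta_I$ onto $[T(p+),T(q-)]$, with $\theta_I$ chosen so that $\int_IS_I\,du=\int_IT\,du$. Define
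\[
e(I):=\frac12\int_I\big[(T(u)-u)^2-(S_I(u)-u)^2\big]du,\qquad E_I:=\{u\in I:\ S_I(u)\neq u+\theta_I\}.
\]
As in Lemma~\ref{lem:density}, $e(I)\geq0$. We write $[t]_r$ for the projection of $t$ onto $[-r,r]$.

\begin{lemma}\label{lem:cell}
Let $T$ be differentiable at $u$, with derivative $\sigma$. As intervals $I\ni u$ with midpoints $\bar u$ shrink to $u$,
\[
\frac{e(I)}{|I|^3}\to\frac{\kappa(\sigma)}{24},\qquad\frac{|E_I|}{|I|}\to(1-\sigma)_+,\qquad\sup_{v\in I}\big|S_I(v)-T(\bar u)-[v-\bar u]_{\sigma|I|/2}\big|=o(|I|).
\]
\end{lemma}

\begin{proof}
Move the origin to $(\bar u,T(\bar u))$ and divide both coordinates by $|I|$. The translation does not affect $e(I)$, since $T$ and $S_I$ have the same integral. The rescaled $T$ tends to $t\mapsto\sigma t$ uniformly on $(-\frac12,\frac12)$. The rescaled $S_I$ is the projection of $t+\vartheta$ onto an interval that tends to $[-\sigma/2,\sigma/2]$, and its integral tends to $0$.

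If $\sigma>0$, the nondecreasing function $\vartheta\mapsto\int_{-1/2}^{1/2}[t+\vartheta]_{\sigma/2}\,dt$ vanishes only at $0$. Hence $\vartheta\to0$, which gives the last two assertions. If $\sigma=0$, they hold because the range of $S_I$ has length $o(|I|)$. Finally,
\[
\frac12\int_{-1/2}^{1/2}\big[(\sigma t-t)^2-([t]_{\sigma/2}-t)^2\big]dt=\frac{(1-\sigma)^2-(1-\sigma)_+^3}{24}=\frac{\kappa(\sigma)}{24}.\qedhere
\]
\end{proof}

A finite family $\cI$ of disjoint bounded open intervals is \emph{adapted} to $K$ if $(T(p+),T(q-))\cap K=\varnothing$ for all $(p,q)\in\cI$. Put
\[
\varphi_x(I):=\inf_{u\in I}\varphi(u-a(x)),\qquad\underline b(I):=\int\varphi_x(I)\,\mu(dx),\qquad L(\cI):=\sum_{I\in\cI}\underline b(I)\,e(I).
\]
Since $\varphi$ is $1$-Lipschitz, $b(u)-|I|\leq\underline b(I)\leq b(u)$ for $u\in I$.

\begin{lemma}\label{lem:lower}
Let $\cI$ be adapted to $K$, let $\psi\in\mathcal F_K$ and $a'\in L^2(\mu)$, and put $\xi:=a'-a$. Then
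\begin{equation}\label{eq:lower}
\E F_\psi(Y,a'(X)+Z)\geq L(\cI)+\int\sum_{I\in\cI}\varphi_x(I)\int_IF_\psi\big(S_I(u),u+\xi(x)\big)\,du\,\mu(dx).
\end{equation}
In particular, $\Delta_K\geq L(\cI)$.
\end{lemma}

\begin{proof}
The left-hand side equals $\iint F_\psi(T(u),u+\xi(x))\,\varphi(u-a(x))\,du\,\mu(dx)$. Since $F_\psi\geq0$, we may restrict the inner integral to the intervals $I\in\cI$ and replace the weight by $\varphi_x(I)$. On $I$, the functions $T$ and $S_I$ have equal integrals and take values in an interval where $\psi(y)-\frac12y^2$ is affine. Hence, whatever the value of $\xi(x)$,
\[
\int_I\big[F_\psi(T(u),u+\xi(x))-F_\psi(S_I(u),u+\xi(x))\big]du=e(I).
\]
This proves~\eqref{eq:lower}. The last claim follows from Lemma~\ref{lem:gap}.
\end{proof}

For the upper bound we place a chain on the graph $\Gamma$ of $T$, completed by vertical segments at the jumps. Following Minty~\cite{Minty}, we parametrize $\Gamma$ as $(\su(s),\sy(s))$ with $\su(s)+\sy(s)=s$, $s\in\R$. Both functions are nondecreasing and $1$-Lipschitz. The variable $W:=U+Y$ has density $b(\su)\su'$, and $(U,Y)=(\su(W),\sy(W))$. Define
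\[
G:=\tfrac1{24}\,b(\su)\,(\su'-\sy')^2\min(\su',\sy')\leq b(\su)\su' .
\]
Where $\su'>0$, we have $\sigma(\su)=\sy'/\su'$ and $24G=(f(\su)\su')^3$. Where $\su'=0$, we have $G=0$. Thus
\begin{equation}\label{eq:G}
\Big(\int G^{1/3}ds\Big)^3=\frac1{24}\|f\|_1^3 .
\end{equation}
For $I=[s',s'']$ put $g(I):=\E[F_\psi(Y,U);\,W\in I]$, where $\psi$ is the potential of any chain in which the points of $\Gamma$ with parameters $s',s''$ are consecutive. By~\eqref{eq:box}, this number depends only on $I$.

\begin{lemma}\label{lem:upper}
We have $g(I)\leq|I|^3$. For almost every $s$, $g(I)/|I|^3\to G(s)$ as $I\ni s$ shrinks to $s$.
\end{lemma}

\begin{proof}
On $\{W\in I\}$, \eqref{eq:box} gives $F_\psi(Y,U)\leq|I|^2/4$, and the density of $W$ is at most $1$. This proves the bound.

Let $s$ be a Lebesgue point of $\su'$, and rescale the box about its centre by $1/|I|$. Its half-sides tend to $\alpha=\su'(s)/2$ and $\beta=\sy'(s)/2$. The curve tends uniformly to the diagonal of the box, and the density of $W$ tends in $L^1$ to the constant $2\alpha\,b(\su(s))$. The expression in~\eqref{eq:box} is continuous and homogeneous of degree two in $(y,u,\alpha_j,\beta_j)$. If $\alpha=0$, the limit is therefore $0=G(s)$. If $\alpha>0$, the mean of this expression along the diagonal is
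\[
\int_0^1\Big[\tfrac12\beta^2t^2+(\alpha-\beta)\beta t+\tfrac12(\alpha t-\alpha+\beta)_+^2-\alpha\beta t^2\Big]dt=\frac{(\alpha-\beta)^2\min(\alpha,\beta)}{6\alpha}.
\]
Multiplying by $2\alpha\,b(\su(s))$ gives $G(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We begin with the lower bound. Let $K^N$ be any set of at most $N$ strikes, and put $Q(k):=\inf\{u:T(u)\geq k\}$. Cut $(-N^{1/4},N^{1/4})$ at the points $Q(k)$, $k\in K^N$, and at the multiples of $N^{-1/4}$. The resulting family $\cI_N$ is adapted to $K^N$ and has $n_N\leq N+O(\sqrt N)$ members. On $I\in\cI_N$ define
\[
f_N:=\frac{(24\,\underline b(I)e(I))^{1/3}}{|I|},\qquad\omega_N:=\frac1{n_N|I|},
\]
and let both functions vanish elsewhere. Then $\omega_N$ is a probability density, and $f_N\to f$ almost everywhere by Lemma~\ref{lem:cell}. Lemma~\ref{lem:lower} and H\"older's inequality give
\begin{equation}\label{eq:holder}
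24\,n_N^2\Delta_{K^N}\geq24\,n_N^2L(\cI_N)=\int(f_N/\omega_N)^3\,\omega_N\,du\geq\Big(\int f_N\,du\Big)^3 .
\end{equation}
Fatou's lemma yields the first assertion.

Now assume~\eqref{eq:moment}, so that $a\in L^2(\mu)$. Let $\omega^1(s):=\frac\delta2(1+|s|)^{-1-\delta}$. Since $G$ is bounded by the density of $W$, we have $\int G/(\omega^1)^2\,ds<\infty$. By H\"older's inequality and~\eqref{eq:G}, $f\in L^1$.

Fix $\eta\in(0,1)$ and a continuous compactly supported probability density $\omega^0$. Put $\omega:=(1-\eta)\omega^0+\eta\omega^1$, and define $s_0<\dots<s_N$ by
\[
\int_{-\infty}^{s_j}\omega\,ds=\frac{j+1}{N+2}.
\]
Let $\psi_N$ be the potential of the chain $(\su(s_j),\sy(s_j))_j$. By Lemma~\ref{lem:gap}, $\Delta_N\leq\E F_{\psi_N}(Y,U)$.

The smaller of $\int_{-\infty}^s\omega$ and $\int_s^\infty\omega$ is comparable to $(1+|s|)^{-\delta}$, and it varies by a factor of at most $2$ on each $[s_{j-1},s_j]$. It follows that $N(s_j-s_{j-1})\leq C(1+|s|)^{1+\delta}$ for $s\in[s_{j-1},s_j]$, and $N\leq C(1+|s|)^\delta$ for $s\notin[s_0,s_N]$. For large $N$ we have $s_0<0<s_N$, and the two parts of Lemma~\ref{lem:chain} give
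\begin{equation}\label{eq:dom}
N^2F_{\psi_N}(Y,U)\leq C(1+|W|)^{2+2\delta},
\end{equation}
with $C$ independent of $N$.

The interval $[s_{j-1},s_j]$ containing $s$ has length $(1+o(1))/(N\omega(s))$, locally uniformly in $s$. By Lemma~\ref{lem:upper} and bounded convergence, the sum of $N^2g([s_{j-1},s_j])$ over the intervals meeting $[-R,R]$ tends to $\int_{-R}^RG/\omega^2\,ds$. By~\eqref{eq:dom}, the remaining contribution tends to zero as $R\to\infty$, uniformly in $N$. Hence
\[
\limsup_{N\to\infty}N^2\Delta_N\leq\int\frac G{\omega^2}\,ds .
\]
If $G=0$ almost everywhere, we are done. Otherwise let $\omega^0$ converge almost everywhere to $G^{1/3}/\int G^{1/3}$. The integrands are dominated by $G/(\eta\omega^1)^2$, so the right-hand side has a limit not exceeding $(1-\eta)^{-2}(\int G^{1/3})^3$. Letting $\eta\to0$ and using~\eqref{eq:G} completes the proof.
\end{proof}

The same lemmas apply to equally spaced strikes.

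\begin{proposition}\label{prop:uniform}
Suppose that $\sigma\geq\sigma_0>0$ almost everywhere. Let $K_h=\{jh:j\in\mathbb Z,\ |j|\leq n_h\}$, where $n_h$ is so large that $\E[Y^2;\,|Y|>n_hh]=o(h^2)$. Then
\[
\lim_{h\to0}\frac{\Delta_{K_h}}{h^2}=\frac1{24}\,\E\,\frac{(1-\sigma(U))^2}{\sigma(U)\max(1,\sigma(U))}.
\]
\end{proposition}

\begin{proof}
The function $Q$ is $1/\sigma_0$-Lipschitz on $\R$, and $U=Q(Y)$. Hence $a\in L^2(\mu)$, $Y$ is unbounded, and $n_hh\to\infty$. Let $\cI_h$ consist of the nonempty intervals between consecutive points of $Q(K_h)$. At a differentiability point $u$ of $T$, the interval containing $u$ has length $(1+o(1))h/\sigma(u)$. Lemma~\ref{lem:cell} and Fatou's lemma give
\[
\liminf_{h\to0}h^{-2}L(\cI_h)\geq\frac1{24}\int b\,\kappa(\sigma)\sigma^{-2}\,du ,
\]
which is the asserted constant. By Lemma~\ref{lem:lower}, this is the lower bound.

For the upper bound, take the chain $(Q(y),y)$ with $y\in K_h\pm h/2$. Its strikes are $K_h$. By Lemma~\ref{lem:chain}, $F_\psi(Y,U)\leq Ch^2$ in the boxes and $F_\psi(Y,U)\leq CY^2$ outside them. The parameter interval containing $s$ has length at most $Ch$, and for almost every $s$ this length is $(1+o(1))h/\sy'(s)$. As in the preceding proof, $h^{-2}\E F_\psi(Y,U)\to\int G/(\sy')^2\,ds$. The substitution $u=\su(s)$ gives the same constant.
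\end{proof}

\section{Optimal strikes and the structure of the calibrated coupling}\label{sec:structure}

Call a sequence of sets $K^N$ with $|K^N|\leq N$ \emph{asymptotically optimal} if $N^2\Delta_{K^N}\to\frac1{24}\|f\|_1^3$.

\begin{theorem}\label{thm:structure}
Assume~\eqref{eq:moment}, and let $K^N$ be asymptotically optimal.
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\Prob(Y^{K^N}\in K^N)\to\E(1-\sigma(U))_+$.
\item If $\|f\|_1>0$, then $\frac1N\sum_{k\in K^N}\delta_k$ converges weakly to $T_\#(f\,du)/\|f\|_1$.
\item Let $h_N$ and $m_N$ be the length and the midpoint of the interval $[k,k')$ between consecutive strikes that contains $Y$. On the event $\{f(U)>0\}$, in probability,
\[
Nh_N\to\frac{\sigma(U)\|f\|_1}{f(U)},\qquad N\left(Y^{K^N}-m_N-\Big[\frac{Y-m_N}{\sigma(U)}\Big]_{h_N/2}\right)\to0 .
\]
\end{enumerate}
\end{theorem}

\noindent
By (3), calibration rescales the content of each cell about its midpoint by the factor $1/\sigma$. If $\sigma<1$, the overflow collects at the two strikes. If $\sigma>1$, a fraction $1-1/\sigma$ of the cell is asymptotically empty. By (1), when $\nu$ is atomless and $\Prob(\sigma(U)<1)>0$, the calibrated terminal laws do not converge to $\nu$ in total variation.

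The proof rests on the case of near equality in Lemma~\ref{lem:lower}.

\begin{lemma}\label{lem:stability}
Let $\eps_n\to0$, and let $\cI_n$ be adapted to $K^n$. Suppose that the maximal length of the intervals in $\cI_n$ tends to zero and that their closures eventually cover each bounded set. Suppose also that each bounded set contains $O(1/\eps_n)$ strikes and endpoints, and that
\[
\Delta_{K^n}-L(\cI_n)=o(\eps_n^2).
\]
Put $S_n:=S_I$ on $I\in\cI_n$. Then $(Y^{K^n}-S_n(U))/\eps_n\to0$ in probability, and $\Prob(Y^{K^n}\in K^n)\to\E(1-\sigma(U))_+$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}, choose $(\psi_n,a_n')$ with $\E F_{\psi_n}(Y,a_n'(X)+Z)\leq\Delta_{K^n}+\eps_n^3$. Write $\xi_n=a_n'-a$ and $Y^{K^n}=y_n(X,U)$, and set
\[
H_n(x,u):=\eps_n^{-2}F_{\psi_n}\big(y_n(x,u),u+\xi_n(x)\big),\qquad\tilde H_n(x,u):=\eps_n^{-2}F_{\psi_n}\big(S_n(u),u+\xi_n(x)\big).
\]
By~\eqref{eq:gap} and~\eqref{eq:lower}, both functions tend to zero in $L^1(\mu\otimes du)$ on every set $\{|a(x)|\leq R,\ |u|\leq R\}$.

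For any $\psi$,
\[
F_\psi(y,u)+F_\psi(y',u')=F_\psi(y,u')+F_\psi(y',u)+(y-y')(u'-u)\geq(y-y')(u'-u).
\]
Fix $\eta>0$, and suppose that $u\pm\eta\eps_n$ lie in the same interval of $\cI_n$. Since $S_n$ is $1$-Lipschitz there, the last inequality gives
\[
\eta\big(\eps_n^{-1}|y_n(x,u)-S_n(u)|-\eta\big)\leq H_n(x,u)+\tilde H_n(x,u+\eta\eps_n)+\tilde H_n(x,u-\eta\eps_n).
\]
The other points $u\in[-R,R]$ form a set of measure at most $C_R\eta$. The law of $(X,U)$ is bounded by $\mu\otimes du$, so
\[
\limsup_n\Prob\big(|Y^{K^n}-S_n(U)|>2\eta\eps_n,\ |a(X)|\leq R,\ |U|\leq R\big)\leq C_R\eta .
\]
Letting $\eta\to0$ and then $R\to\infty$ proves the first claim.

Put $E_n:=\bigcup_{I\in\cI_n}E_I$, and work on the event where $|U|\leq R$ and $|Y^{K^n}-S_n(U)|\leq\eta\eps_n$. If $U\in E_n$, then $S_n(U)$ is one of $O(1/\eps_n)$ numbers $T(p+)$, $T(q-)$. So $Y^{K^n}$ lies in a fixed set of measure at most $C_R\eta$. By Lemma~\ref{lem:density}, the case $U\in E_n$, $Y^{K^n}\notin K^n$ has probability at most $C_R\eta$. If $Y^{K^n}\in K^n$, then $S_n(U)$ is within $\eta\eps_n$ of one of $O(1/\eps_n)$ strikes. Off $E_n$, the map $S_n$ is a piecewise translation with non-overlapping images. So the case $U\notin E_n$, $Y^{K^n}\in K^n$ also has probability at most $C_R\eta$.

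It follows that $\Prob(Y^{K^n}\in K^n)-\Prob(U\in E_n)\to0$. By Lemma~\ref{lem:cell}, the continuity of $b$ and dominated convergence, $\Prob(U\in E_n)\to\int(1-\sigma)_+\,b\,du$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Use $\cI_N$, $f_N$ and $\omega_N$ from the proof of Theorem~\ref{thm:second}. By asymptotic optimality and Fatou's lemma, all the terms in~\eqref{eq:holder} tend to $\|f\|_1^3$, and $\Delta_{K^N}-L(\cI_N)=o(N^{-2})$. Lemma~\ref{lem:stability} with $\eps_N=1/N$ gives (1).

For the rest we may assume $\|f\|_1>0$. Then $n_N/N\to1$, and $f_N\to f$ in $L^1$ by Scheff\'e's lemma. Under $\omega_N\,du$, the mean and the $L^3$ norm of $f_N/\omega_N$ both tend to $\|f\|_1$, so its variance tends to zero. Therefore
\begin{equation}\label{eq:omega}
\omega_N\to f/\|f\|_1\quad\text{in }L^1(\R).
\end{equation}
Each interval of $\cI_N$ has $\omega_N$-mass $1/n_N$ and length at most $N^{-1/4}$. Hence the empirical measure of the endpoints tends to $f\,du/\|f\|_1$. After removing $o(N)$ endpoints and $o(N)$ strikes, $k\mapsto Q(k)$ is a bijection from strikes to endpoints. Since $T(Q(k)-)\leq k\leq T(Q(k)+)$ and $T$ is continuous almost everywhere, (2) follows.

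Let $I=(p,q)\in\cI_N$ be the interval containing $U$, with midpoint $\bar u$. By~\eqref{eq:omega}, $N|I|\to\|f\|_1/f(U)$ in probability on $\{f(U)>0\}$. The $O(\sqrt N)$ intervals with an endpoint outside $Q(K^N)$ have vanishing mass for $\omega_N\,du$, and hence for $f\,du$. So on $\{f(U)>0\}$, outside an event of vanishing probability, the neighbouring strikes $k\leq Y<k'$ exist and satisfy $Q(k)=p$, $Q(k')=q$. Differentiability of $T$ at $U$ then gives, with errors $o(|I|)$,
\[
h_N=\sigma(U)|I|,\qquad m_N=T(\bar u),\qquad Y-m_N=\sigma(U)(U-\bar u).
\]
Now (3) follows from Lemmas~\ref{lem:cell} and~\ref{lem:stability}.
\end{proof}

\begin{corollary}
Under the assumptions of Proposition~\ref{prop:uniform}, $\Prob(Y^{K_h}\in K_h)\to\E(1-\sigma(U))_+$. If $m_h$ is the midpoint of the cell of $h\mathbb Z$ containing $Y$, then $h^{-1}\big(Y^{K_h}-m_h-[(Y-m_h)/\sigma(U)]_{h/2}\big)\to0$ in probability.
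\end{corollary}

\begin{proof}
The proof of Proposition~\ref{prop:uniform} shows that $\Delta_{K_h}-L(\cI_h)=o(h^2)$. Apply Lemma~\ref{lem:stability} along any sequence $\eps_n=h_n\to0$, and then Lemma~\ref{lem:cell} as above.
\end{proof}

\begin{example}
Let $\mu=\delta_0$ and $\nu=\mathcal N(0,s^2)$ with $s>0$, $s\neq1$. Then $b=\varphi$ and $\sigma\equiv s$. Since $(\int\varphi^{1/3})^3=6\sqrt3\,\pi$,
\[
\Delta_N\sim\frac{\sqrt3\,\pi}4\,\frac{(1-s)^2\min(1,s)}{N^2}.
\]
The optimal strikes have limiting distribution $\mathcal N(0,3s^2)$. For $s=\frac12$ the prices come from a Gaussian law, and yet in the limit half of the mass of the calibrated law sits in atoms.
\end{example}

\section{First-order theorem for general marginals}\label{sec:first}

We now drop irreducibility and all integrability assumptions on $U$.

\begin{theorem}\label{thm:first}
Let $\mu\preceq_{\mathrm{cx}}\nu$ have compact supports, and let $\rho$ be the density of the absolutely continuous part of $\mu$. Then
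\[
\lim_{N\to\infty}N\Delta_N=\frac1{2\sqrt\pi}\Big(\int_{\cZ}\sqrt{\rho}\,dx\Big)^2 .
\]
\end{theorem}

There may be infinitely many irreducible components, and on each of them the law of $U$ may be arbitrarily spread out. We therefore need a bound that is uniform over all irreducible pairs. We obtain it by compressing the $u$-axis where $T$ is nearly flat.

\begin{lemma}\label{lem:compress}
Let $(\mu,\nu)$ be irreducible, with $\R\setminus\cZ=(l,r)$ bounded. For $n\geq1$ put $\eps:=(r-l)/n$. There is a set $K\subset[l,r]$ of at most $2n+1$ strikes, containing $l$ and $r$, such that
\[
\Delta_K\leq\tfrac14\eps^2+\eps\,\zeta(\eps).
\]
Here $\zeta$ depends on the pair, is bounded by an absolute constant, and tends to zero as $\eps\to0$.
\end{lemma}

\begin{proof}
The function $T$ increases from $l$ to $r$. Put $\Xi(u):=\int e^{-|u-v|}\,dT(v)$. Then $\Xi>0$, $\log\Xi$ is $1$-Lipschitz, and $\int\Xi\,du=2(r-l)$. For $v\in[u_1,u_2]$ we have $\int_{u_1}^{u_2}e^{-|u-v|}du+e^{-|u_1-v|}+e^{-|u_2-v|}=2$. Hence
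\begin{equation}\label{eq:Xi}
2\big(T(u_2)-T(u_1)\big)\leq\int_{u_1}^{u_2}\Xi\,du+\Xi(u_1)+\Xi(u_2).
\end{equation}
Define $\chi(u):=\int_0^u\min(1,\Xi/\eps)\,dv$. This is an increasing diffeomorphism of $\R$ onto a bounded interval $(t_-,t_+)$, and
\[
\eta:=\frac{t_+-t_-}n=\frac1{r-l}\int\min(\eps,\Xi)\,du
\]
is at most $2$ and tends to zero with $\eps$.

Let $\tilde T:=T\circ\chi^{-1}$, extended by $l$ and $r$ outside $(t_-,t_+)$, and let $\tilde\Xi:=\max(\eps,\Xi\circ\chi^{-1})$. Since $\chi'=1$ where $\Xi>\eps$, the function $\log\tilde\Xi$ is again $1$-Lipschitz. Since $\Xi\,du=\tilde\Xi\,dt$ for $t=\chi(u)$, inequality~\eqref{eq:Xi} holds for $\tilde T$ and $\tilde\Xi$ on $(t_-,t_+)$. Consequently,
\begin{equation}\label{eq:flat}
\tilde T(t+z)-\tilde T(t-z)\leq2\eps e^z\qquad\text{if }\tilde\Xi(t)=\eps\text{ and }z\geq0 .
\end{equation}

On the completed graph of $\tilde T$, take one point at each height $l+j\eps$ and one at each abscissa $t_-+j\eta$, for $0<j<n$. Add $(t_--R,l)$, $(t_-,l)$, $(t_+,r)$ and $(t_++R,r)$, where $R>0$. These points form a chain with at most $2n+1$ boxes. Its strike set $K$ contains $l$ and $r$ and does not depend on $R$. Let $\psi$ be its potential.

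We apply Lemma~\ref{lem:gap} with the bounded function $a'=\chi\circ a$, so that $U'=\chi(a(X))+Z$. By Lemma~\ref{lem:chain}, the supremum defining $\psi^*(U')$ is attained at a point $y^*$ with $|y^*-\tilde T(U')|\leq\eps+(|Z|-R)_+$. Then
\[
F_\psi(Y,U')\leq F_\psi(Y,\chi(U))+(y^*-Y)(U'-\chi(U)).
\]
The point $(\chi(U),Y)$ lies in a box of width at most $\eta$ and height at most $\eps$. By~\eqref{eq:box}, the first term is at most $\frac14\eps^2+\frac12\eps\eta$.

Next, $U'-\chi(U)=\int_{a(X)}^U(1-\chi')\,dv$ is at most $|Z|$ in absolute value. It vanishes outside the event $\Omega_\eps$ that $\Xi(v)<\eps$ for some $v$ between $a(X)$ and $U$. On $\Omega_\eps$, the points $\chi(v)$ and $\chi(U)$ lie between $\chi(a(X))$ and $U'$. So~\eqref{eq:flat} with $t=\chi(v)$ gives $|\tilde T(U')-Y|\leq2\eps e^{|Z|}$. Taking expectations and letting $R\to\infty$, we obtain the assertion with
\[
\zeta(\eps)=\tfrac12\eta+3\,\E\big[|Z|e^{|Z|};\,\Omega_\eps\big].
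\]
Finally, $\Prob(\Omega_\eps)\to0$ because $\Xi$ is continuous and positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Fix $l<r$ with $\nu([l,r])=1$, and replace $\cZ$ by the compact set $\cZ\cap[l,r]$, which contains $l$ and $r$. Write $\mu|_\cZ=\rho_0\,dx+\mu_s$ with $\mu_s$ singular, and put $A:=\int\sqrt{\rho_0}\,dx$.

Let $\iota(t):=\varphi(\Phi^{-1}(t))$. If $0\leq H\leq1$ and $\E H=t$, then $\E[HZ]\leq\iota(t)$, with equality for $H=\mathbf 1\{Z>\Phi^{-1}(1-t)\}$. By concavity, $\iota(t)\geq\frac12t(1-t)$. Moreover,
\[
c_0:=\int_0^1\iota\,dt=\int\varphi^2\,dz=\frac1{2\sqrt\pi}.
\]

We first prove the lower bound. Let $|K|\leq N$, and cut $[l,r]$ at the strikes and at $\lceil\sqrt N\rceil$ equally spaced points. Suppose that $X\in\cZ$ lies in the cell $[k,k+h]$, say $X=k+th$. Replace $Y=X$ by $k+h\mathbf 1\{Z>\Phi^{-1}(1-t)\}$. This splitting of mass to the endpoints, familiar from~\cite{PW,BS}, gives a calibrated model. The conditional gain is $h\iota(t)-\frac12h^2t(1-t)\geq(1-h)h\iota(t)$. For each cell put $g:=\int_0^1\iota(t)\rho_0(k+th)\,dt$. There are at most $N+o(N)$ cells, so the Cauchy--Schwarz inequality gives
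\[
\Delta_K\geq(1-o(1))\sum h^2g\geq\frac{1-o(1)}N\Big(\sum h\sqrt g\Big)^2 .
\]
As $N\to\infty$, the step function with values $g$ tends to $c_0\rho_0$ at the Lebesgue points of $\rho_0$. By Fatou's lemma, $\liminf N\Delta_N\geq c_0A^2$.

We now prove the upper bound. Let $O_i$ be the components of $[l,r]\setminus\cZ$, with lengths $d_i$ and associated irreducible pairs $(\mu_i,\nu_i)$. Since $\sum d_i<\infty$, the number of $i$ with $d_i>t$ is $o(1/t)$ as $t\to0$. We can thus choose $\tau_n=o(1/n)$ so that only $o(n)$ components have $d_i>\tau_n$. Call these components \emph{long}.

Fix $\delta\in(0,1)$ and a positive continuous function $\omega$ on $[l,r]$. Divide $[l,r)$ into consecutive left-closed blocks of $\omega$-mass $1/n$, the last one possibly smaller. We take two groups of strikes.
\begin{itemize}
\item The first group consists of $r$, the endpoints of the long components, and the smallest point of $\cZ$ in each block that meets $\cZ$. As $\cZ$ is compact, it has at most $n\int_\cZ\omega\,dx+o(n)$ points.
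\item The second group consists, for each long $O_i$, of the strikes given by Lemma~\ref{lem:compress} for $(\mu_i,\nu_i)$ and $n_i:=\lceil\delta nd_i\rceil$. It has at most $2\delta(r-l)n+o(n)$ points.
\end{itemize}
Let $K$ be their union. Then $\Delta_K=\E\Theta$, where $\Theta:=(Y^K-Y)Z-\frac12((Y^K)^2-Y^2)$.

Let $O_i$ be long. By~\eqref{eq:barrier} at its endpoints, the event $\{X\notin O_i\}$ contributes equally under $Y^K$ and $Y$ to the price of a call with strike in $\overline{O_i}$. Hence, given $X\in O_i$, the model $Y^K$ is calibrated for $(\mu_i,\nu_i)$ at $K\cap\overline{O_i}$. The model $Y$ is optimal for that pair, since otherwise it could be improved on $\{X\in O_i\}$. Lemma~\ref{lem:compress} applies with $\eps=d_i/n_i\leq1/(\delta n)$. It bounds $n\,\E[\Theta\mid X\in O_i]$ by a quantity that is uniformly bounded and tends to zero for each $i$. By dominated convergence with the weights $\mu(O_i)$, the long components contribute at most $o(1/n)$ to $\Delta_K$.

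Now let $(k,k+h)$ be an interval between consecutive strikes of the first group that is not a long component. Its part beyond the block of $k$ contains no point of $\cZ$, so it lies in a single component, which is not long. Hence $nh\leq(1+o(1))/\omega(x)$, uniformly over such intervals and over $x\in[k,k+h]$. Given $X=k+th$, both $Y^K$ and $Y$ stay in $[k,k+h]$ by~\eqref{eq:barrier}, and $\E[YZ\mid X]\geq0$ by monotonicity. Therefore
\[
\E[\Theta\mid X]\leq h\iota(t)+h^2/8 .
\]
Also, $\Theta=0$ when $X$ is a strike of the first group.

We integrate this bound against the three parts of $\mu$. The total mass of the components that are not long tends to zero. For $\mu_s$ we use $\iota\leq1$. For $\rho_0\,dx$ we approximate $\rho_0/\omega$ in $L^1$ by nonnegative continuous functions and use that $\iota(t)$ has mean $c_0$ on each interval. The result is
\[
\limsup_{n\to\infty}n\Delta_K\leq c_0\int\frac{\rho_0}\omega\,dx+\int\frac{d\mu_s}\omega .
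\]

It remains to choose $\omega$. Let $\tilde\omega:=1/\delta$ on a Lebesgue null set carrying $\mu_s$, and $\tilde\omega:=\min(\sqrt{\rho_0}+\delta,1/\delta)$ elsewhere. Then
\[
\int_\cZ\tilde\omega\,dx\leq A+\delta(r-l),\qquad\int\frac{\rho_0}{\tilde\omega}\,dx\leq A+\delta,\qquad\int\frac{d\mu_s}{\tilde\omega}\leq\delta .
\]
Approximate $\tilde\omega$ in $L^1(dx+\mu)$ by a continuous $\omega$ with values in $[\delta,1/\delta]$. For large $n$ we obtain $|K|\leq n(A+C\delta)$ and $n\Delta_K\leq c_0A+C\delta$, where $C$ depends only on $r-l$. Taking $n=\lfloor N/(A+C\delta)\rfloor$ and then letting $\delta\to0$ gives $\limsup N\Delta_N\leq c_0A^2$.
\end{proof}

\begin{example}
Let $\nu$ be uniform on $[0,1]$. For $\mu=\delta_{1/2}$ we have $T=\Phi$ and $\sigma=b=\varphi$, so Theorem~\ref{thm:second} gives $N^2\Delta_N\to\frac1{24}\big(\int[\varphi(1-\varphi)]^{2/3}du\big)^3$. For $\mu=\nu$, Theorem~\ref{thm:first} gives $N\Delta_N\to1/(2\sqrt\pi)$. Thus, for the same call price curve, an accuracy $\eps$ requires of the order of $\eps^{-1/2}$ strikes in the first case and $\eps^{-1}$ in the second.
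\end{example}

\begin{thebibliography}{99}

\bibitem{ACEL} A.~Alfonsi, R.~Coyaud, V.~Ehrlacher and D.~Lombardi, Approximation of optimal transport problems with marginal moments constraints, \emph{Math. Comp.} 90 (2021), 689--737.

\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann and S.~K\"allblad, Martingale Benamou--Brenier: a probabilistic perspective, \emph{Ann. Probab.} 48 (2020), 2258--2289.

\bibitem{BVBST} J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer and B.~Tschiderer, Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$, arXiv:2306.11019.

\bibitem{BST} J.~Backhoff-Veraguas, W.~Schachermayer and B.~Tschiderer, The Bass functional of martingale transport, \emph{Ann. Appl. Probab.} 35 (2025); arXiv:2309.11181.

\bibitem{Bass} R.~F.~Bass, Skorokhod imbedding via stochastic integrals, \emph{S\'eminaire de Probabilit\'es XVII}, Springer, 1983, 221--224.

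\bibitem{BS} N.~B\"auerle and D.~Schmithals, Consistent upper price bounds for exotic options given a finite number of call prices and their convergence, arXiv:1907.09144.

\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner, Model-independent bounds for option prices: a mass transport approach, \emph{Finance Stoch.} 17 (2013), 477--501.

\bibitem{BJ} M.~Beiglb\"ock and N.~Juillet, On a problem of optimal transport under marginal martingale constraints, \emph{Ann. Probab.} 44 (2016), 42--106.

\bibitem{BB} J.-D.~Benamou and Y.~Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, \emph{Numer. Math.} 84 (2000), 375--393.

\bibitem{Bennett} W.~R.~Bennett, Spectra of quantized signals, \emph{Bell System Tech. J.} 27 (1948), 446--472.

\bibitem{BW} J.~A.~Bucklew and G.~L.~Wise, Multidimensional asymptotic quantization theory with $r$th power distortion measures, \emph{IEEE Trans. Inform. Theory} 28 (1982), 239--247.

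\bibitem{DNP} L.~De Pascale, L.~Nenna and I.~Pinheiro, Moment approximations in optimal transport: geometric estimates and a semiclassical limit, arXiv:2611.24688.

\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{GLW} I.~Guo, G.~Loeper and S.~Wang, Calibration of local-stochastic volatility models by optimal transport, \emph{Math. Finance} 32 (2022), 46--77.

\bibitem{HuT} Y.~Hu and E.~G.~Tabak, Constrained density estimation via optimal transport, arXiv:2601.06830.

\bibitem{HT} M.~Huesmann and D.~Trevisan, A Benamou--Brenier formulation of martingale optimal transport, \emph{Bernoulli} 25 (2019), 2729--2757.

\bibitem{KNS} A.~V.~Kolesnikov, A.~V.~Novikova and K.~O.~Sokolov, Duality for a martingale transport problem with moment constraints, arXiv:2609.03187.

\bibitem{Minty} G.~J.~Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

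\bibitem{PW} G.~Pag\`es and B.~Wilbertz, Intrinsic stationarity for vector quantization: foundation of dual quantization, \emph{SIAM J. Numer. Anal.} 50 (2012), 747--780.

\bibitem{PD} P.~F.~Panter and W.~Dite, Quantization distortion in pulse-count modulation with nonuniform spacing of levels, \emph{Proc. IRE} 39 (1951), 44--48.

\bibitem{Zador} P.~L.~Zador, Asymptotic quantization error of continuous signals and the quantization dimension, \emph{IEEE Trans. Inform. Theory} 28 (1982), 139--149.

\end{thebibliography}

\end{document}
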